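# Biased Hypergradients: A Sharp Threshold Between Descent and Exhaustive Search on the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel low-rank adaptation selects ranks by minimizing a smooth nonconvex function over an $r$-dimensional simplex, using a hypergradient whose error along feasible directions is at most $\chi$. Existing guarantees stop at a Frank–Wolfe gap of $2\chi$ or more. We determine how far any solver based on this oracle can go. Let $\kappa$ be the curvature of the objective in units of $\chi$. Polynomially many queries reach gap $(2-\Omega(1/r))\chi$. For fixed $1<c<2$, large $r$ and $\kappa\ge r^4$, returning a point with gap $c\chi$ is possible but takes $\kappa^{\Theta(r)}$ queries, and even visiting one takes $e^{\Omega(r)}$. For fixed $c<1$ and large $r$, no number of queries suffices to return one. The lower bound allows randomized solvers, and its instances arise from the closed-form hypergradient of dEBORA on $r$ layers sharing one budget. For unconstrained problems with gradients and errors measured in $\ell_p$, $1<p<\infty$, we show that the corresponding threshold for the best iterate is Franchetti's constant.

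## 1 Introduction

Exact hypergradients are expensive, so bilevel methods often replace them with cheap approximations. In dEBORA (Zangrando et al., 2025), a closed-form approximation drives a Frank–Wolfe method that distributes a budget among $r$ rank-one components. The approximation is biased, and larger batches do not remove its error $\chi$.

This error limits the accuracy that can be guaranteed. Condition (7) in Theorem 6.2 of Zangrando et al. (2025) requires a stopping tolerance above $8\chi$. For deterministic errors, Hu (2026) reaches any Frank–Wolfe gap above $2\chi$. However, both results analyze particular algorithms. They leave open whether another solver could do substantially better with the same hypergradients.

In this paper, we answer this question for all randomized solvers. With $\kappa$ the curvature of the objective in units of $\chi$, the cost of returning a point with gap at most $c\chi$ is as follows.

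| Target | Number of queries |
|---|---|
| $c\ge 2-\frac{1}{24(r+1)}$ | polynomial |
| fixed $1<c<2$, with $r$ large and $\kappa\ge r^4$ | $\kappa^{\Theta(r)}$ |
| $c\le 1-2/r$ | no finite number suffices |

The middle row is our main result. In that range the oracle contains enough information to locate a good point, but extracting it is as hard as computing a Brouwer fixed point. Thus the constant $2$ is the limit of efficient methods, while the information-theoretic limit is $1$.

Section 2 discusses earlier work and Section 3 defines the oracle model. Section 4 gives the lower bound and Section 5 the matching algorithms. Section 6 realizes the hard instances as bilevel problems and treats other norms. Section 7 concludes, and the appendices contain the proofs.

## 2 Related Work

**Frank–Wolfe with Inexact Gradients.** Lacoste-Julien (2016) proved the $O(1/\sqrt T)$ rate for nonconvex objectives with exact gradients. Inexact gradients were studied by Freund & Grigas (2016) for convex objectives, and by Zangrando et al. (2025) and Palmieri et al. (2026) for bilevel problems. The best bound we know in our error model is $2\chi+O(1/\sqrt T)$ (Hu, 2026, Theorem 6).

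**Lower Bounds with Imperfect Oracles.** Shyam & Bullins (2026) study the limits of biased derivatives in nonconvex stochastic optimization. Sangsiri & Tao (2026) bound the suboptimality attainable under adversarial gradient perturbations. Buzaglo & Kornowski (2026) prove a tight polynomial lower bound for the Frank–Wolfe gap with stochastic gradients. To our knowledge, no earlier work identifies a range of accuracies that a biased oracle permits but that requires exponentially many queries.

**Fixed-Point Lower Bounds.** Hiding the zero of a vector field at the end of a long tube is due to Hirsch et al. (1989). Randomized versions were proved by Chen & Teng (2007) and Babichenko (2016), and Rubinstein (2016) spread the displacement over many coordinates. Our Lemma 4.2 is a variant of these results, proved here in the form we need.

Reductions from fixed points are known for min-max optimization (Daskalakis et al., 2021; Bernasconi et al., 2026). The closest reduction is that of Ding & Yuan (2026), for deterministic methods seeking constrained Goldstein stationarity of nonsmooth functions. Ours concerns smooth objectives and randomized methods, and it locates the accuracy at which hardness begins.

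## 3 Rank Selection with a Biased Hypergradient

The upper-level problem of dEBORA is

$$\min_{s\in S}f(s),\qquad S=\{s\in\mathbb R^r:\ s\ge\varepsilon,\ \|s\|_1\le\tau+r\varepsilon\},$$

where $f(s)=f_1(\mathcal B^*(s),s)$ is the upper-level loss at the optimal factors. Stationarity is measured by the Frank–Wolfe gap

$$g(s)=\max_{v\in S}\nabla f(s)^\top(s-v).$$

We assume that $\nabla f$ is $M$-Lipschitz in the Euclidean norm and that $f(\varepsilon\mathbf 1)-\min_Sf\le D\chi$. We set $\kappa=M\tau^2/\chi$ and take $\kappa,D\ge1$. The solver knows these parameters and accesses $f$ through the oracle of Zangrando et al. (2025, Assumption 6.1).

**Assumption 3.1.** A query at $\bar s\in S$ returns an independent draw of a random vector $\widetilde G(\bar s)$ satisfying

$$\mathbb E\Big[\big((\nabla f(\bar s)-\widetilde G(\bar s))^\top(s-\bar s)\big)^2\Big]\le\chi^2\qquad\text{for all }s\in S.$$

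Let $Q(c)$ be the least number of queries with which a randomized algorithm, on every such instance, returns $\hat s\in S$ satisfying $g(\hat s)\le c\chi$ with probability at least $2/3$. Computation between queries is unrestricted.

After translating and rescaling, we may assume

$$\varepsilon=0,\qquad\tau=\chi=1,\qquad M=\kappa.\tag{1}$$

Then $S$ has vertex set $V=\{0,e_1,\dots,e_r\}$ and diameter at most $\sqrt2$. The symbol $\lesssim$ hides absolute constants.

## 4 A Lower Bound for Every Upper-Level Solver

Nonconvex guarantees often concern the best iterate, which the solver need not recognize. To cover this criterion, we allow the output to be a list.

**Theorem 4.1 (Lower Bound).** *There are absolute constants $a,C>0$, with $aC\ge1$, such that the following holds. Let*

$$C/r\le\delta\le1,\qquad \Lambda:=\frac{\kappa\delta^2}{Cr^3}\ge1.$$

*Consider a randomized algorithm that makes at most $\Lambda^{r/10}$ queries and outputs $\ell\le\Lambda^{r/10}$ points of $S$. There is an instance with $D=1$ on which*

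$$\mathbb P\big(\text{some output point has gap at most }(2-\delta)\chi\big)\le\ell\,e^{-a\delta r}.$$

*In particular, $Q(2-\delta)>\Lambda^{r/10}$.*

*The objective is $C^\infty$, and the oracle is deterministic, $C^\infty$ and $M$-Lipschitz. The conclusion persists if each query also returns $f$ with additive error at most $Cr\chi/\kappa$.*

The proof is in Appendix B. It uses the following lemma, proved in Appendix A.

**Lemma 4.2.** *Let $m\ge4$ and $N\ge3$ be integers, and let $0<\rho\le1/20$. There are a random smooth field $F:\mathbb R^m\to\mathbb R^m$ and an event $\mathcal E$ with these properties.*

1. *On $\mathcal E$, for every $w$,*
$$\|F(w)\|\le3,\quad\|\nabla F(w)\|\lesssim1/\rho,\quad\|\nabla^2F(w)\|\lesssim m/\rho^2,\quad F(w)^\top w\ge-10.$$
2. *Suppose a randomized algorithm evaluates $F$ at up to $N-2$ adaptively chosen points. With probability at least $1-40N^2(20\rho)^{m-3}$, the event $\mathcal E$ holds and $\|F\|\ge1/2$ at all these points.*

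The reduction turns $F$ into an oracle that reports slopes near $\chi$ in many coordinates, in a region where the objective is almost constant. In each such coordinate the true objective is a small sawtooth with a random phase. Its slope is nearly $2\chi$ on a short interval and slightly negative elsewhere. Both slopes are compatible with the same oracle answer, so the phases are never revealed. A point therefore has gap near $2\chi$ with high probability, unless it is near a zero of $F$.

**Remark 4.3.** Taking the list to be the iterates bounds the quantity $g_T^*=\min_{n<T}g(s_n)$ in Theorem 6.2 of Zangrando et al. (2025). Fix $0<\delta\le1$, let $r$ be large and let $\kappa\ge r^4$. Every method with at most $e^{a\delta r/2}$ queries and iterates has an instance on which

$$\mathbb E[g_T^*]\ge(1-e^{-a\delta r/2})(2-\delta)\chi.$$

**Remark 4.4.** Some error in the function values is necessary. Values accurate to $\chi/(128\kappa)$ give every slope $\nabla f(s)^\top(s-v)$ to within $\chi/4$, by a finite difference with step $1/(8\kappa)$ toward the vertex $v$. The value error in Theorem 4.1 is within a factor $O(r)$ of this level. The theorem does not cover line searches that use exact values.

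## 5 Matching Algorithms

We first show that the restriction $\delta\ge C/r$ has the correct order. The method below moves toward all vertices that appear to offer descent. We state it in the normalization (1).

**Algorithm 1: Thresholded vertex descent**

1. Set $\delta=\frac1{24(r+1)}$, $\alpha=\frac1{8\kappa(r+1)^2}$, $T=\lceil8D/\alpha\rceil$, $B=\lceil12T(r+1)/\delta^2\rceil$ and $s_0=0$.
2. For $n=0,\dots,T-1$:
   - Average $B$ oracle answers at $s_n$ to obtain $\widehat G_n$.
   - Set $I_n=\{v\in V:\widehat G_n^\top(s_n-v)\ge1-2\delta\}$.
   - Set $s_{n+1}=s_n+\alpha\sum_{v\in I_n}(v-s_n)$.
3. Return one of $s_0,\dots,s_{T-1}$ uniformly at random.

**Theorem 5.1.** *Algorithm 1 gives*

$$Q\Big(2-\frac1{24(r+1)}\Big)\lesssim r^7\kappa^2D^2.$$

*For deterministic oracles one may take $B=1$, which uses $O(r^2\kappa D)$ queries.*

Smaller gaps can be reached by querying a net, interpolating the answers and solving the resulting variational inequality.

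**Theorem 5.2.** *There is an absolute constant $C'$ such that, for $0<\delta\le1$,*

$$Q(1+\delta)\le(C'\kappa/\delta)^{2r+2}.$$

*If also $\delta\ge2/r$, then $Q(1-\delta)=\infty$.*

Both proofs are in Appendix C. Combining these bounds with Theorem 4.1 gives the following.

**Corollary 5.3.** *For fixed $1<c<2$, sufficiently large $r$ and $\kappa\ge r^4$, we have $Q(c)=\kappa^{\Theta(r)}$. For sufficiently large $r$ and $\kappa\ge r^6$, we have $Q(2-C/r)\ge\kappa^{r/60}$. Hence, when $\kappa\ge r^6$ and $\kappa,D$ are polynomial in $r$, the transition from polynomial to exponential complexity occurs at $c=2-\Theta(1/r)$.*

## 6 Bilevel Instances and Other Norms

### 6.1 Realization by low-rank adapters

One might hope that the closed-form hypergradient has structure that excludes our instances. For general smooth losses it does not.

**Proposition 6.1.** *Let $\varepsilon>0$, and let $f:\mathbb R^r\to\mathbb R$ and $G:\mathbb R^r\to\mathbb R^r$ be smooth. Consider $r$ layers with adapters $\Psi_i=s_iu_iv_i^\top\in\mathbb R^{2\times1}$, unit-norm factors and a shared constraint $s\in S$. There are losses $L_1(\Psi),L_2(\Psi)$, smooth near all feasible adapters, such that for every $s\in S$:*

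- *the lower-level optimal adapters are unique;*
- *the upper-level objective equals $f(s)$;*
- *the closed-form hypergradient in Algorithm 2 of Zangrando et al. (2025) equals $G(s)$.*

The proof is in Appendix D. Theorem 4.1 thus applies to any upper-level solver that sees the bilevel problem only through this hypergradient and approximate values. It does not apply to solvers that differentiate the lower-level solution.

### 6.2 The role of the norm

On the simplex, errors are essentially measured in $\ell_\infty$. To see how the threshold depends on this geometry, define for $1<p<\infty$

$$C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.$$

Franchetti (1990) proved that $C_p$ is the norm of the centering operator $X\mapsto X-\mathbb EX$ on $L^p[0,1]$; see also Shargorodsky & Sharia (2020). One has $C_2=1$, $C_4\approx1.21$ and $C_p\to2$ as $p\to\infty$.

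**Theorem 6.2.** *Fix $1<p<\infty$ and $c>0$. Let $f:\mathbb R^r\to\mathbb R$ have an $M$-Lipschitz gradient and satisfy $f(0)-\inf f\le D_0$. Suppose a deterministic oracle satisfies $\|G-\nabla f\|_p\le\chi$. Put $\kappa_1=MD_0/\chi^2$, and call $s$ good if $\|\nabla f(s)\|_p\le c\chi$.*

1. *If $c>C_p$, normalized steepest descent visits a good point within $O(1+r\kappa_1)$ queries.*
2. *If $c<C_p$ and $\kappa_1\ge C''r$, every randomized algorithm making $T$ queries has an instance on which it queries a good point with probability at most $2Te^{-a''r}$.*

*All constants are positive and depend only on $p$ and $c$.*

The proof is in Appendix E. In Euclidean geometry, descent already visits points at every level above $\chi$. The factor $2$ appears in the limit $p\to\infty$.

## 7 Conclusion

Under the oracle assumption of dEBORA, efficient solvers can guarantee a gap of $(2-\Theta(1/r))\chi$ and no less. Every fixed multiple of $\chi$ between $1$ and $2$ remains attainable, but for large $r$ and $\kappa\ge r^4$, exhaustive search is optimal up to a constant in the exponent. Better efficient worst-case guarantees therefore need a more accurate oracle or more structure in the losses. We have not determined the constant in the exponent, or whether the best-iterate bound improves from $e^{\Omega(r)}$ to $\kappa^{\Omega(r)}$.

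## References

Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

X. Chen and S.-H. Teng. Paths beyond local search: A tight bound for randomized fixed-point computation. In *FOCS*, 2007.

C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. In *STOC*, 2021.

Y. Ding and Y. Yuan. Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739, 2026.

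C. Franchetti. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Bollettino dell'Unione Matematica Italiana B*, 1990.

R. Freund and P. Grigas. New analysis and results for the Frank–Wolfe method. *Mathematical Programming*, 2016.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

T. Hu. Robustness of the Frank–Wolfe method under inexact oracles and the cost of linear minimization. arXiv:2601.11548, 2026.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 1977.

S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

A. Palmieri, F. Rinaldi, S. Salzo, and S. Venturini. Iteration complexity of inexact projection-free methods for bilevel optimization. arXiv:2602.23076, 2026.

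A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

N. Sangsiri and Y. Tao. Distributed learning with adversarial gradient perturbations. arXiv:2605.03313, 2026.

E. Shargorodsky and T. Sharia. Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925, 2020.

A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

E. Zangrando, S. Venturini, F. Rinaldi, and F. Tudisco. dEBORA: Efficient bilevel optimization-based low-rank adaptation. In *ICLR*, 2025.

J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie, and S. Sra. Complexity of finding stationary points of nonsmooth nonconvex functions. arXiv:2002.04130, 2020.

## A Proof of Lemma 4.2

We move the zero of a planar field along a strip that winds $N$ times around the origin. The remaining coordinates keep the turns apart and make their positions unpredictable.

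Write $w=(u,y)\in\mathbb C\times\mathbb R^{m-2}$, and put

$$b(x)=\min\{1,\max\{0,x\}\},\qquad[x]=x/\max\{1,\|x\|\}.$$

**The planar fields.** Let $X_0(u)=[u+3]$. It has modulus one outside the disk $O=\{|u+3|<1\}$. Use lifted polar coordinates $u=\varrho e^{2\pi it}$, $t\in\mathbb R$, and define

$$R=[2,7]\times[\tfrac38,\tfrac58],\qquad Z=[6,7]\times[\tfrac58,\infty),\qquad\Omega=R\cup Z.$$

The rectangle $R$ maps homeomorphically onto a sector containing $O$.

Set $X_1=X_0e^{\pm2\pi i\varrho}$ on $Z$, and $X_1=X_0$ at all other points outside the interior of $R$. These definitions agree at $\varrho=6,7$. Along $\partial R$, the field $X_0$ winds once, and we choose the sign so that $X_1$ has winding number zero. Then $X_1=e^{i\vartheta}$ on $\partial R$ for a real Lipschitz function $\vartheta$. A Lipschitz extension of $\vartheta$ defines $X_1$ inside $R$.

Consequently $|X_1|=1$ on $\Omega$. The difference $X_1-X_0$ vanishes outside $\Omega$ and is Lipschitz with an absolute constant. Define the cutoffs

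$$\eta(\varrho,t)=b\big(1-8\operatorname{dist}((\varrho,t),\Omega)\big)\,b(N-t),\qquad\bar\eta(u)=b(2-|u+3|).$$

If $\bar\eta(u)>0$, then $1<\varrho<5$, so $\eta(\varrho,t)=0$ for all $t\ge1$.

**The random field.** Draw $p_0,\dots,p_N$ independently and uniformly from the unit ball of $\mathbb R^{m-2}$. Let $\Gamma$ be the piecewise linear curve with $\Gamma(j)=p_j$. For $u=\varrho e^{2\pi i\theta}$ with $0\le\theta<1$, and for $0\le j<N$, put

$$\xi_j=\frac{y-\Gamma(j+\theta)}\rho,\qquad\eta_j=\eta(\varrho,j+\theta).$$

Define $F^0=(X,Y)$ by

$$\begin{aligned}X&=X_0(u)+\sum_j\eta_j\,b(2-\|\xi_j\|)\big(X_1(\varrho,j+\theta)-X_0(u)\big),\\Y&=\bar\eta(u)[\xi_0]+\sum_j\eta_j\,b(3-\|\xi_j\|)[\xi_j].\end{aligned}\tag{2}$$

For $\varrho<1$, only $X_0$ remains. The field is continuous across $\theta=0$: there $\bar\eta$ vanishes, the summands shift their index, and $\eta$ vanishes at $t=0$ and $t=N$.

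Let $\mathcal E$ be the event that $\|\Gamma(j+\theta)-\Gamma(k+\theta)\|>6\rho$ for all $0\le j<k<N$ and $\theta\in[0,1]$. On $\mathcal E$, at most one index satisfies $\|\xi_j\|\le3$. Hence $|X|\le1$ and $\|Y\|\le2$.

Each term of (2) is a product of bounded, locally $O(1/\rho)$-Lipschitz functions, and locally at most one index contributes to the sums. Thus $F^0$ is $C_0/\rho$-Lipschitz for an absolute $C_0\ge1$.

If $\varrho>7$, then $X=X_0$ and $\langle X,u\rangle\ge0$. Otherwise $\langle X,u\rangle\ge-7$. Also $[\xi_j]^\top y\ge[\xi_j]^\top\Gamma(j+\theta)\ge-1$. It follows that $F^0(w)^\top w\ge-9$.

**Absence of early zeros.** Assume $\mathcal E$ and $\|\xi_{N-1}\|>3$. We show that $\|F^0(w)\|\ge1$ by distinguishing two cases.

*A)* Some $j$ satisfies $(\varrho,j+\theta)\in\Omega$ and $\|\xi_j\|\le2$. Then $j\le N-2$, so $\eta_j=1$. If $\|\xi_j\|\le1$, then $X=X_1$ has modulus one. Otherwise $Y=\bar\eta[\xi_0]+[\xi_j]$, where either $j=0$ or $\bar\eta=0$. Hence $\|Y\|\ge1$.

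*B)* No such $j$ exists. Then $X=X_0$, which settles the claim unless $u\in O$. In that case $(\varrho,\theta)\in R$, so $\|\xi_0\|>2$. Moreover $\bar\eta=1$ and $\eta_j=0$ for $j\ge1$. Again $\|Y\|\ge1$.

**Smoothing.** Put $\sigma=\rho/(2C_0)$. Obtain $F$ by convolving $F^0$ with the uniform density on the ball of radius $\sigma/2$, and then with a smooth probability density supported in that ball. Translating the uniform density by $x$ changes it by at most $2m\|x\|/\sigma$ in $L^1$. On $\mathcal E$, therefore,

$$\|F\|\le3,\quad\|\nabla F\|\le C_0/\rho,\quad\|\nabla^2F\|\lesssim m/\rho^2,\quad\|F-F^0\|\le1/2,$$

and $F(w)^\top w\ge-9-3\sigma\ge-10$. This proves part 1.

Say that $w$ *meets segment $j$* if $y$ is within $4\rho$ of $[p_j,p_{j+1}]$. If it does not, the $j$th summands of (2) have no effect on $F(w)$. On $\mathcal E$, a point that does not meet segment $N-1$ satisfies $\|F(w)\|\ge1/2$.

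**Probability estimates.** Consider either of the curves

$$\theta\mapsto\Gamma(j+\theta)-y\quad(y\text{ fixed}),\qquad\theta\mapsto\Gamma(j+\theta)-\Gamma(k+\theta)\quad(j<k).$$

Each is $4$-Lipschitz. At each fixed $\theta$, some $p_i$ has a coefficient of absolute value at least $1/2$. For the second curve this is $p_j$ or $p_{k+1}$. Conditioning on the other points shows that the norm is at most $10\rho$ with probability at most $(20\rho)^{m-2}$. A union bound over a $\rho$-net of at most $2/\rho$ values of $\theta$ shows that the curve comes within $6\rho$ of zero with probability at most

$$\pi_0=40(20\rho)^{m-3}.$$

In particular, $\mathbb P(\mathcal E^c)\le\binom N2\pi_0$.

We finish with a standard simulation argument for randomized lower bounds (compare Carmon et al., 2020). Answer the $k$th query, $k\ge1$, using the smoothed field with all summands $j>k$ deleted. In this run, the $k$th query depends only on $p_0,\dots,p_k$ and the algorithm's randomness. It is therefore independent of every segment $j>k$.

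Except with probability $\binom N2\pi_0$, no query meets such a segment. All simulated answers are then correct, so the simulated and true runs coincide. Since $k\le N-2$, no query meets segment $N-1$. Adding the two failure probabilities proves part 2. ∎

## B Proof of Theorem 4.1

We use the normalization (1). Since $r\ge C$, we may assume that $r$ exceeds any absolute constant. Put

$$n=\lfloor r/2\rfloor,\qquad m=\lfloor n/2\rfloor,\qquad\beta=\delta/8,\qquad K=7n/\beta.$$

Define $P:\mathbb R^r\to\mathbb R^n$ by $(Ps)_i=s_{2i-1}-s_{2i}$. It maps $S$ onto the unit $\ell_1$ ball, and $\|P\|^2=2$. Write $x=Ps$ and $z=Kx$. Then

$$\|z\|_\infty\le7\quad\Longrightarrow\quad\|x\|_1\le\beta.\tag{3}$$

Take $F$ from Lemma 4.2, with $\rho$ and $N$ chosen below. All deterministic estimates are made on $\mathcal E$.

**Spreading the field.** By Kashin (1977), there are an absolute $a_0>0$ and an $n\times m$ matrix $A$ with orthonormal columns such that $\|Aw\|_1\ge a_0\sqrt n\|w\|$ for all $w$. Set

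$$q(z)=\sqrt n\,AF(A^\top z),\qquad I(z)=\{i:\ |q_i|\ge a_0/56,\ z_i\operatorname{sgn}q_i\ge-1\}.$$

We claim that

$$\|z\|_\infty\le6\ \text{ and }\ \|F(A^\top z)\|\ge\tfrac12\quad\Longrightarrow\quad|I(z)|\ge(a_0/84)^2n.\tag{4}$$

Indeed, for large $n$,

$$\sum_i|q_i|(1+z_i\operatorname{sgn}q_i)=\|q\|_1+q^\top z\ge\frac{a_0n}2-10\sqrt n\ge\frac{3a_0n}8.$$

Each summand is at most $7|q_i|$. Those with $|q_i|<a_0/56$ contribute at most $a_0n/8$, and the other summands outside $I(z)$ are negative. Hence

$$a_0n/4\le7\sum_{i\in I(z)}|q_i|\le21\sqrt{n|I(z)|},$$

where we used $\|q\|\le3\sqrt n$. This proves (4).

**The instance.** Fix the following smooth functions on $\mathbb R$:

- $\psi$, with values in $[-1,1]$ and equal to $\operatorname{sgn}t$ for $|t|\ge1$;
- $\nu$, with values in $[0,1]$, equal to $1$ on $[-6,6]$ and to $0$ outside $(-7,7)$;
- $W$, even and convex, zero on $[-1,1]$, with $W'(6)\ge5$ and $W''\le2$.

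Define $\lambda_i(z)=\psi(56q_i(z)/a_0)\prod_k\nu(z_k)$. Lemma 4.2 and the chain rule give

$$|\lambda_i|\le1,\qquad\|\nabla\lambda_i\|\lesssim\sqrt n/\rho,\qquad\|\nabla^2\lambda_i\|\lesssim n^{3/2}/\rho^2.\tag{5}$$

Choose a smooth $1$-periodic function $\phi$ satisfying

$$|\phi|\le\beta,\qquad-\beta\le\phi'\le2-5\beta,\qquad|\phi''|\lesssim1/\beta,$$

with $\phi'=2-5\beta$ on at least a fraction $\beta/4$ of each period. To construct it, fix a smooth bump with values in $[0,1]$, integral $1$, support of length at most $2$, and value $1$ on an interval of length $1/2$. Compress it horizontally by the factor $\beta/(2-4\beta)$ and extend it periodically. Multiplying by $2-4\beta$ and subtracting $\beta$ gives a function of mean zero, whose primitive vanishing at $0$ is $\phi$.

Let $\omega_1,\dots,\omega_n$ be independent uniform phases in $[0,1]$, independent of $F$. With $h=\rho/(C_1n^2)$, define

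$$\Phi(z)=\sum_iW(z_i)+h\sum_i\lambda_i(z)\phi(z_i/h+\omega_i),\qquad H_i(z)=W'(z_i)+(1-3\beta)\lambda_i(z).$$

The objective and oracle are

$$f(s)=\Phi(KPs)/K,\qquad\widetilde G(s)=P^\top H(KPs).$$

Using fast oscillations to change derivatives while barely changing values is the corrugation idea of convex integration. Related sawtooth constructions appear in Zhang et al. (2020).

**Validity of the oracle.** Differentiation gives

$$\partial_i\Phi=W'(z_i)+\lambda_i\phi'(z_i/h+\omega_i)+E_i,\qquad E=h\sum_k\phi(z_k/h+\omega_k)\nabla\lambda_k.\tag{6}$$

By (5), a sufficiently large absolute $C_1$ ensures $\|E\|\le\beta$. Since $|\phi'-(1-3\beta)|\le1-2\beta$, we obtain $\|\nabla\Phi-H\|_\infty\le1-\beta$.

If $\|z\|_\infty>7$, the oracle is exact. Otherwise (3) gives, for every $v\in S$,

$$|(\nabla f(s)-\widetilde G(s))^\top(v-s)|\le(1-\beta)\|Pv-x\|_1\le(1-\beta)(1+\beta)\le1.$$

Thus Assumption 3.1 holds for every choice of phases.

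**Smoothness and values.** From (5) and (6),

$$\|\nabla^2\Phi\|\lesssim1+\frac1{\beta h}+\frac{n^{3/2}}\rho+\frac{hn^{5/2}}{\rho^2}\lesssim\frac{n^2}{\beta\rho}.$$

The final bound also holds for $\|\nabla H\|$. Multiplying by $2K$ shows that $\nabla f$ and $\widetilde G$ are Lipschitz with constant $C_2r^3/(\delta^2\rho)$, for an absolute $C_2$. Set

$$\rho=\frac{C_2r^3}{\delta^2\kappa}.$$

Both are then $\kappa$-Lipschitz. For $C\ge40C_2$ we also have $20\rho\le1/(2\Lambda)$, so Lemma 4.2 applies.

Answer value queries with the fixed function $\bar f(s)=K^{-1}\sum_iW(z_i)$. Its error is at most $hn\beta/K\lesssim r/\kappa$. Since $\bar f\ge0=\bar f(0)$, this also gives $f(0)-\min_Sf\le1$ when $C$ is large.

**The gap.** Since $P(S)$ is the unit $\ell_1$ ball,

$$g(s)=\nabla\Phi(z)^\top x+\|\nabla\Phi(z)\|_\infty.$$

We distinguish three cases.

*A)* If $\|z\|_\infty>7$, then $\partial_i\Phi=W'(z_i)$ for all $i$. The first term is nonnegative, so $g(s)\ge5$.

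*B)* If $6<\|z\|_\infty\le7$, then (6) gives $\|\nabla\Phi\|_\infty\ge3$. By (3), $g(s)\ge3(1-\beta)>2$.

*C)* Suppose $\|z\|_\infty\le6$ and $\|F(A^\top z)\|\ge1/2$. For $i\in I(z)$ we have $\lambda_i=\operatorname{sgn}q_i$ and $\lambda_iW'(z_i)\ge0$. If one such index has $\phi'(z_i/h+\omega_i)=2-5\beta$, then

$$g(s)\ge(1-\beta)(2-6\beta)>2-\delta.$$

The phases are independent. By (4), every fixed $s\in S$ with $\|F(A^\top z)\|\ge1/2$ therefore satisfies

$$\mathbb P_\omega\big(g(s)\le2-\delta\big)\le(1-\beta/4)^{(a_0/84)^2n}\le e^{-a_1\delta r}\tag{7}$$

for an absolute $a_1\in(0,1/10]$.

**Counting queries.** Each oracle answer is computable from one evaluation of $F$ and does not depend on $\omega$. Hence the output list is independent of $\omega$, given $F$. Count the output points as further evaluations of $F$, and take

$$N=\lfloor2\Lambda^{r/10}\rfloor+2\le4\Lambda^{r/10}.$$

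For $r\ge75$ we have $m-3\ge r/5$. The failure probability in Lemma 4.2 is then at most

$$640\,\Lambda^{r/5}(2\Lambda)^{-r/5}=640\cdot2^{-r/5}.$$

By (7), the probability that $\mathcal E$ fails or the algorithm succeeds is at most

$$640\cdot2^{-r/5}+\ell e^{-a_1\delta r}\le\ell e^{-a_1\delta r/2},$$

using $\delta r\ge C$ with $C$ large. This also bounds the success probability conditional on $\mathcal E$. Some valid instance therefore satisfies the theorem with $a=a_1/2$, and we enlarge $C$ so that $aC\ge1$. For $\ell=1$ the success probability is at most $1/e<2/3$. ∎

## C Proofs of Theorems 5.1 and 5.2

We use (1). Let $\widehat G$ average $B$ answers at $s$. For each vertex $v$, the error $(\nabla f(s)-\widehat G)^\top(s-v)$ has mean in $[-1,1]$ and variance at most $1/B$. Chebyshev's inequality gives

$$\mathbb P\Big(\max_{v\in V}|(\nabla f(s)-\widehat G)^\top(s-v)|>1+t\Big)\le\frac{r+1}{Bt^2}.\tag{8}$$

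**Theorem 5.1.** By (8), with probability at least $11/12$ all estimated slopes in Algorithm 1 have error at most $1+\delta$. For a deterministic oracle this always holds. Assume this event.

Every $v\in I_n$ has true slope $\nabla f(s_n)^\top(s_n-v)\ge-3\delta$. If $g(s_n)>2-\delta$, a vertex attaining the gap belongs to $I_n$. Let $J_n$ be the indicator of $g(s_n)>2-\delta$. Then

$$\sum_{v\in I_n}\nabla f(s_n)^\top(s_n-v)\ge\tfrac32J_n-\tfrac18.$$

The update is feasible because $\alpha|I_n|\le1$, and its length is at most $\sqrt2\alpha(r+1)$. The descent lemma gives

$$f(s_n)-f(s_{n+1})\ge\alpha\big(\tfrac32J_n-\tfrac18\big)-\kappa\alpha^2(r+1)^2=\alpha\big(\tfrac32J_n-\tfrac14\big).$$

Summing and using $D\le\alpha T/8$ yields $T^{-1}\sum_nJ_n\le1/4$. The total failure probability is at most $1/12+1/4=1/3$, and the algorithm uses $TB$ queries. ∎

**Theorem 5.2.** Put $\sigma=\delta/(18\kappa)$. Choose a $\sigma$-net $s_1,\dots,s_J$ of $S$ in the $\ell_1$ norm, with $J\le(3/\sigma)^r$. At each point, average $B=\lceil12J(r+1)/\delta^2\rceil$ answers to obtain $\widehat G_j$.

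By (8), with probability at least $2/3$ all errors $E_j=\nabla f(s_j)-\widehat G_j$ satisfy

$$|E_j^\top(s_j-v)|\le1+\delta/2\qquad(v\in V).$$

Comparing $v=0$ with $v=e_i$ then gives $\|E_j\|_\infty\le3$.

Let $w_j(s)$ be proportional to $(2\sigma-\|s-s_j\|_1)_+$ and sum to one. The field $\widehat G(s)=\sum_jw_j(s)\widehat G_j$ is continuous. By Brouwer's theorem, the map $s\mapsto\Pi_S(s-\widehat G(s))$ has a fixed point $\hat s$, where $\Pi_S$ is the Euclidean projection. Finding it needs no further queries, and it satisfies $\widehat G(\hat s)^\top(\hat s-v)\le0$ for all $v\in S$. For every vertex $v$,

$$\begin{aligned}\nabla f(\hat s)^\top(\hat s-v)&\le\sum_jw_j(\hat s)\Big[(\nabla f(\hat s)-\nabla f(s_j))^\top(\hat s-v)+E_j^\top(\hat s-s_j)+E_j^\top(s_j-v)\Big]\\&\le2\sqrt2\kappa\sigma+6\sigma+1+\delta/2\le1+\delta.\end{aligned}$$

The number of queries is $JB\le(C'\kappa/\delta)^{2r+2}$.

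For the impossibility statement, take $f(s)=-s_i$ with $i$ uniform in $\{1,\dots,r\}$, and let $\widetilde G\equiv0$. These instances are valid, and $g(s)=1-s_i$. The output is independent of $i$ and has at most $1/\delta$ coordinates of size at least $\delta$. Its success probability is therefore at most $1/(r\delta)\le1/2$. ∎

## D Proof of Proposition 6.1

Write each nonzero adapter as $\Psi_i=\varrho_i(\cos\theta_i,\sin\theta_i)^\top$. Define

$$L_2=\sum_i\big(1-\cos(\theta_i-\varrho_i)\big),\qquad L_1=f(\varrho)+\sum_i\big(\partial_if(\varrho)+G_i(\varrho)\big)\sin(\theta_i-\varrho_i).$$

Unit-norm factors force $\varrho_i=s_i\ge\varepsilon$, so both losses are smooth near the feasible set. The unique lower-level optimal adapters have $\theta_i=s_i$ modulo $2\pi$. There $f_1=L_1=f(s)$, and differentiation with the factors held fixed gives

$$\partial_{s_i}f_1=\partial_if-(\partial_if+G_i)=-G_i.$$

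Since $\Psi_i$ is linear in each of $s_i,u_i,v_i$, we have $u_i^\top\partial_{u_i}f_1=v_i^\top\partial_{v_i}f_1=s_i\partial_{s_i}f_1$. The closed-form hypergradient is therefore

$$\partial_{s_i}f_1-\frac{u_i^\top\partial_{u_i}f_1+v_i^\top\partial_{v_i}f_1}{s_i}=-\partial_{s_i}f_1=G_i.$$

If the factor derivatives are instead read as Riemannian gradients, the fraction vanishes. In that convention, replace $G$ by $-G$ in $L_1$. ∎

## E Proof of Theorem 6.2

**Upper bound.** Put $k(x)=|x|^p-C_p^p|x-1|^p$. Franchetti's theorem, applied to $X-1$, gives $\mathbb Ek(X)\le0$ for every two-point random variable $X$ of mean zero. Thus $k(y)/y\le k(x)/x$ whenever $x<0<y$.

It follows that $\mu=\sup_{y>0}k(y)/y$ lies in $[1,\infty)$. Since also $k(0)\le0$, we have $k(x)\le\mu x$ for all real $x$. By homogeneity,

$$|x|^p\le C_p^p|x-y|^p+\mu x\operatorname{sgn}(y)|y|^{p-1}\qquad(x,y\in\mathbb R),\tag{9}$$

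where the case $y=0$ uses $C_p\ge1$.

At a point that is not good, $0<\|G\|_p\le2\|\nabla f\|_p$. Define $d_i=\operatorname{sgn}(G_i)(|G_i|/\|G\|_p)^{p-1}$. Summing (9) over the coordinates gives

$$\nabla f^\top d\ge\frac{\|\nabla f\|_p^p-C_p^p\chi^p}{\mu\|G\|_p^{p-1}}\ge b_0\chi,\qquad b_0=\frac{c\,(1-(C_p/c)^p)}{2^{p-1}\mu}>0.$$

Since $\|d\|^2\le r$, the step $s\leftarrow s-b_0\chi d/(Mr)$ decreases $f$ by at least $b_0^2\chi^2/(2Mr)$. Starting from $0$, at most $2r\kappa_1/b_0^2$ steps precede the first good point.

**Lower bound.** By Franchetti's theorem and density, there is a smooth $1$-periodic function $\zeta$, with mean $\bar\zeta$, such that $\|\zeta\|_{L^p}<1$ and $\|\zeta-\bar\zeta\|_{L^p}>c$. Let $\phi$ be a periodic primitive of $\zeta-\bar\zeta$. With independent uniform phases $\omega_i$, define

$$f(s)=\chi r^{-1/p}h\sum_i\phi(s_i/h+\omega_i),\qquad h=\chi r^{-1/p}\|\phi''\|_\infty/M.$$

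Its gradient is $M$-Lipschitz. Its range has length $O(\chi^2r/M)$, which is at most $D_0$ for sufficiently large $C''$.

The oracle returns $G_0=-\chi r^{-1/p}\bar\zeta\,\mathbf 1$ whenever this answer is valid, and returns $\nabla f$ otherwise. At each fixed $s$, the quantities

$$\|\nabla f(s)-G_0\|_p^p/\chi^p,\qquad\|\nabla f(s)\|_p^p/\chi^p$$

are averages of $r$ independent bounded variables. Their means are below $1$ and above $c^p$, respectively. By Hoeffding's inequality, except with probability $2e^{-a''r}$, the answer is $G_0$ and $s$ is not good.

Run the algorithm with every answer replaced by $G_0$. Its queries are independent of the phases. With probability at least $1-2Te^{-a''r}$, this run agrees with the true run and contains no good point. Averaging over the phases gives the required instance. ∎
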